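\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\subjclass[2020]{60K35, 05C80, 91A22, 60J27}
\keywords{Garbage disposal game; Fermi function; dominance hierarchy; scale-free random graph; condensation; phase transition}

\title[A phase transition for garbage concentration]{A Phase Transition for Garbage Concentration in the Stochastic Garbage Disposal Game on Scale-Free Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the threshold for garbage to concentrate on one agent in the stochastic garbage disposal game on a two-parameter family of scale-free random graphs. Agents $i<j$ are adjacent independently with probability $\min\{1,(d/n)(n/i)^\gamma(n/j)^\eta\}$, where $0<\gamma,\eta<1$, and they start with equal loads and zero payoffs. Let $d\to\infty$, arbitrarily slowly, with $d\le n^{1-\gamma-c}$ for some $c>0$. The following hold in probability for every positive disposal efficiency and Fermi parameter. If $\gamma+\eta>1$, one agent ends up with a fraction $1-o(1)$ of the garbage. If $\gamma+\eta<1$, the threshold for this is $d\asymp n^{1-\gamma-\eta}$, and below it the garbage is shared among order $nd^{-1/(1-\gamma-\eta)}$ agents. If $\gamma+\eta=1$, the largest long-run share is $\exp(-\eta e^{-d/(2\eta)}\log n)+o(1)$, which gives a sharp threshold at $d=2\eta\log\log n$. We also identify the agent who receives the garbage and the time scale on which it arrives. For fixed $d>0$ and $\gamma+\eta>1$, we show that this agent still receives a positive fraction.
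\end{abstract}

\maketitle

\section{Introduction}

A basic question about a conserved quantity exchanged over a network is whether it stays spread out or piles up at one site. It has been studied for zero-range processes on scale-free networks \cite{NSL}, for wealth exchange on sparse networks \cite{LL}, and for the compulsive gambler process \cite{ALS}. In those models the transfers are governed by the network and the current holdings. Here they are steered by a dominance hierarchy, which is random and forms while the resource is already moving.

Garbage disposal games describe the exchange of an unwanted resource \cite{HMN,Li25}. In the stochastic version introduced by Li \cite{Li26}, neighbors compete at Poisson times. The winner, chosen by a Fermi rule, gains payoff and passes a fraction $\alpha$ of its garbage to the loser. Li proves that payoffs polarize and that the garbage concentrates when there are two agents. He asks whether it concentrates on general graphs when $\alpha<1$, and how the topology affects the rate. Theorem~5 of \cite{Li26} asserts concentration on every connected graph when $\alpha=1$, but this fails on a path with three vertices (Remark~\ref{rem:path}). The question of which networks concentrate their garbage therefore arises for every $\alpha$. The later paper \cite{Li27} treats a different competition rule on the complete graph.

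The payoffs follow the hierarchy model of Bonabeau, Theraulaz and Deneubourg \cite{BTD}, with immobile agents and no forgetting. See \cite{Li23} for that model on graphs and \cite{Gal} for simulations of a variant on scale-free networks. The closest precedent for our mechanism is the physics literature on walks toward higher degree \cite{ALPH}. Blondel et al.\ \cite{BGHKL} found that the abundance of local degree maxima changes at degree exponent three. Carmi, Krapivsky and ben-Avraham \cite{CKB} found a giant basin for steepest ascent in degree when the degree distribution is broad. The idea that degree-increasing walks undergo such a transition comes from these works. The agents in the garbage game do not observe degrees, and most of our work goes into showing that the garbage nevertheless performs a walk of this kind, on a random half of the hubs.

Our first aim is to locate the concentration threshold. We use a family of random graphs that contains the Chung--Lu graphs and the graphs with a preferential attachment kernel. One exponent, $\gamma$, fixes the degree exponent $\tau=1+1/\gamma$. A second, $\eta$, controls how strongly hubs are linked to one another. The mean degree is of order $d$. The degree exponent alone does not decide the outcome: for every $\tau>2$ and sufficiently slowly growing $d$, the largest share tends to one if $\eta>1-\gamma$ and to zero otherwise.

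Our second aim is to say who receives the garbage and when. The recipient is the largest hub on the losing side of the hierarchy. Its rank among all hubs is asymptotically geometric with parameter $1/2$. Off the line $\gamma+\eta=1$, concentration takes a time of order one, however large the population.

The proof follows a tagged particle of garbage. The first few contests of a hub decide whether it becomes a permanent winner or loser. A particle at a losing hub then moves to a uniformly chosen larger losing neighbor until there is none. We do not control the hierarchy among typical agents, so we must show separately that the particle leaves them and reaches a well-behaved hub. We must also control errors over an infinite time horizon, although the same clocks drive the particle and the payoffs.

For equal initial loads, zero initial payoffs, and expected degrees at most $n^{1-c}$ for some $c>0$, our contributions are as follows.
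\begin{itemize}
\item For $d\to\infty$, we find the concentration threshold for all $\gamma,\eta\in(0,1)$. It does not depend on the parameters of the game.
\item For $d\to\infty$, we compute the largest share throughout the critical window when $\gamma+\eta=1$, and the order of the number of agents who share the garbage when $\gamma+\eta<1$.
\item For fixed $d>0$ and $\gamma+\eta>1$, we prove that one agent receives a positive fraction of the garbage.
\end{itemize}
For fixed $d$ and $\gamma+\eta\le1$, we prove only that the largest share is small when $d$ is large.

Section~\ref{sec:model} defines the game and the graphs. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} lists open problems.

\section{Model}\label{sec:model}

Let $G$ be a graph on $[n]=\{1,\dots,n\}$. Agent $i$ has a load $x_i(t)\ge0$ and a payoff $P_i(t)$, with
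\[
x_i(0)=M/n,\qquad P_i(0)=0,
\]
where $M>0$. Fix $\alpha\in(0,1]$ and $a,\beta>0$. Each edge carries an independent rate-one Poisson process of \emph{contests}. In a contest on $\{i,j\}$, agent $i$ wins with probability
\[
\frac1{1+\exp\{-\beta(P_i-P_j)\}}.
\]
The winner gains $a$, the loser loses $a$, and the winner transfers a fraction $\alpha$ of its load to the loser. We write
\[
z_i(t)=x_i(t)/M,\qquad z_{[k]}(t)=\max_{|S|\le k}\sum_{i\in S}z_i(t).
\]
Thus $z_{[1]}(t)$ is the largest share of the garbage.

Fix $\gamma,\eta\in(0,1)$, let $d=d_n$, and put
\[
\chi=1-\gamma-\eta,\qquad \kappa=dn^{-\chi}.
\]
The edges of $G$ are present independently with probabilities
\[
p_{ij}=p_{ji}=\min\{1,\kappa\,i^{-\gamma}j^{-\eta}\},\qquad i<j.
\]
This is an inhomogeneous random graph \cite{BJR} with the interpolation kernel of \cite{GLM}. The choice $\eta=\gamma$ gives the Chung--Lu graph \cite{CL}, and $\eta=1-\gamma$ gives the preferential attachment kernel. Throughout, we assume that for some $c_0>0$ and all large $n$,
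\begin{equation}\label{eq:A}
c_0\le d\le n^{1-\gamma-c_0}.
\end{equation}
The expected degree of agent $i$ is then of order
\[
D_i=\frac d{1-\eta}\Bigl(\frac ni\Bigr)^\gamma,
\]
so small labels are hubs. Let $J$ be the smallest label $i$ with $P_i(t)\to-\infty$, and set $J=n$ if there is none. Probabilities refer to both the graph and the game. Unless stated otherwise, limits are as $n\to\infty$.

\section{Main Results}\label{sec:main}

We begin with the payoffs of the hubs, which determine the law of $J$. We then treat diverging mean degree, off and on the line $\gamma+\eta=1$, and finally bounded mean degree. Assumption \eqref{eq:A} is in force in every statement.

\begin{proposition}[Polarization of the hubs]\label{prop:hubs}
The game can be coupled with independent fair signs $\xi_1,\xi_2,\dots$, independent of $G$, so that for each fixed $i$,
\[
\sup_{t\ge1/d}\Bigl|\frac{P_i(t)}{aD_it}+\xi_i\Bigr|\longrightarrow0\qquad\text{in probability}.
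\]
In particular, $\PP(J=k)\to2^{-k}$ for every $k\ge1$.
\end{proposition}

\begin{theorem}[Concentration threshold off the critical line]\label{thm:off}
Suppose that $\gamma+\eta\ne1$, $d\to\infty$ and $t_n\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa\to\infty$, which is automatic when $\gamma+\eta>1$, then
\[
\inf_{t\ge t_n}z_J(t)\longrightarrow1\qquad\text{in probability}.
\]
Moreover, $\EE z_J(t)\to1-e^{-\alpha t}$ for every fixed $t>0$.
\item[(b)] If $\kappa=O(1)$, which forces $\gamma+\eta<1$, let $m=nd^{-1/\chi}$. Then, for positive integers $k_n$, in probability,
\[
\inf_{t\ge t_n}z_{[k_n]}(t)\to1\ \text{ if }k_n/m\to\infty,
\qquad
\sup_{t\ge t_n}z_{[k_n]}(t)\to0\ \text{ if }k_n/m\to0.
\]
In particular, the largest share tends to zero if $\kappa\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Critical window and cutoff]\label{thm:crit}
Suppose that $\gamma+\eta=1$ and $d\to\infty$. Put
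\[
\Theta_n=\exp\bigl(-\eta\,e^{-d/(2\eta)}\log n\bigr),\qquad T_n=\frac{2\eta^2\log n}{\alpha d}.
\]
If $t_n/(1+T_n)\to\infty$, then
\[
\sup_{t\ge t_n}\Bigl(|z_J(t)-\Theta_n|+\max_{i\ne J}z_i(t)\Bigr)\longrightarrow0\qquad\text{in probability}.
\]
If also $d=o(\log n)$, then for every $\rho\in(0,1)$ the same holds with $t_n=(1+\rho)T_n$, whereas $\sup_{t\le(1-\rho)T_n}z_J(t)\to0$ in probability.
\end{theorem}

For $d=2\eta(\log\log n+x)$, the largest long-run share thus converges to $\exp(-\eta e^{-x})$. On Chung--Lu graphs, the two theorems give concentration whenever $d\to\infty$ if $\tau<3$, a sharp threshold at $d=\log\log n$ if $\tau=3$, and a threshold at $d\asymp n^{(\tau-3)/(\tau-1)}$ if $\tau>3$.

\begin{theorem}[Condensation at bounded mean degree]\label{thm:sparse}
Suppose that $\gamma+\eta>1$, that $d>0$ is fixed, and that $t_n\to\infty$. For every $\rho>0$ there is $c>0$ such that
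\[
\liminf_{n\to\infty}\PP\Bigl(\inf_{t\ge t_n}z_J(t)\ge c\Bigr)\ge1-\rho.
\]
\end{theorem}

\begin{corollary}[Dichotomy at large fixed mean degree]\label{cor:sparse}
For every $\rho>0$ there is $d_1$ such that, for each fixed $d\ge d_1$ and all large $n$, with probability at least $1-\rho$,
\[
\liminf_{t\to\infty}z_{[1]}(t)\ge1-\rho\ \text{ if }\gamma+\eta>1,
\qquad
\limsup_{t\to\infty}z_{[1]}(t)\le\rho\ \text{ if }\gamma+\eta\le1.
\]
\end{corollary}

\begin{remark}[Connectivity is not sufficient]\label{rem:path}
On a path with three vertices, a center that has won the first $r$ contests leads each leaf by at least $ar$. It therefore wins every contest with probability at least $\prod_{r\ge0}(1+e^{-a\beta r})^{-1}>0$. On this event each leaf holds at least $M/3$ forever, even when $\alpha=1$. This contradicts \cite[Theorem~5]{Li26}, whose proof shows only that a further merger has positive probability. We use no result of \cite{Li26} below.
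\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

After constructing the game and the tagged particle, we analyze the payoffs of the hubs. We then study an idealized walk among the losing hubs and show that the particle eventually follows it. The theorems are deduced from the behavior of that walk.

\subsection{Construction and Conventions}

Let $Q_i=-P_i/a$, the number of losses of $i$ minus its number of wins. Let $N_i(t)$ count the contests of $i$ up to time $t$, so that $|Q_i(t)|\le N_i(t)$. Declare each contest \emph{active} independently with probability $\alpha$, and let $\Pi$ be the resulting marked Poisson process.

Take an array $(\zeta_{i,r})_{i,r\ge1}$ of independent variables with distribution function $f(u)=(1+e^{-a\beta u})^{-1}$, independent of $G$ and $\Pi$. If a contest between $i<j$ is the $r$th contest of $i$, we let
\begin{equation}\label{eq:rule}
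i\text{ lose if and only if }\zeta_{i,r}<Q_i-Q_j,
\end{equation}
with $Q$ evaluated just before the contest. Each entry is used at most once, so this is the Fermi rule.

Set $S_{i,0}=0$. Let $S_{i,r}=S_{i,r-1}+1$ if $\zeta_{i,r}<S_{i,r-1}$, and $S_{i,r}=S_{i,r-1}-1$ otherwise. Each step increases $|S_i|$ with conditional probability at least $f(1)>1/2$. The Azuma--Hoeffding inequality gives $\PP(|S_{i,r}|\le cr)\le e^{-cr}$, and hence
\begin{equation}\label{eq:S}
\PP(\text{some step of $S_i$ after the $r$th is toward }0)\le Ce^{-cr}.
\end{equation}
The signs $\xi_i=\lim_r\operatorname{sign}S_{i,r}$ therefore exist, and they are independent and fair. Let
\[
L=\{i:\xi_i=1\},\qquad J_0=\min L.
\]
Almost surely,
\begin{equation}\label{eq:L}
|L\cap[1,k]|=k/2+O(k^{2/3}).
\end{equation}
\emph{From now on we condition on a sequence $\xi$ satisfying \eqref{eq:L}.} The unconditional statements follow by averaging over $\xi$. The conditioning does not affect $G$ or $\Pi$, and it at most doubles the probability of an event concerning one row of the array. Positive constants $c,C$ may depend on $\xi$ and on the fixed parameters of the model. They do not depend on $n$, on labels, or on the parameters $\eps,h,R,T$ below, unless a subscript says so.

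The \emph{tagged particle} $X$ starts at an independent uniform agent $X_0$. Whenever its \emph{carrier} $X_t$ wins an active contest, it moves to the loser. Let $\mathcal E$ be the $\sigma$-field of the \emph{environment} $(G,\zeta,\Pi)$, and let $\mathcal E_0$ be the same without the activity marks. Then
\begin{equation}\label{eq:tag}
z_v(t)=\PP(X_t=v\mid\mathcal E_0),
\end{equation}
because both sides start at $1/n$ and obey the same update at each contest.

Let $\PP_s$ denote probability when $G$, $\zeta$ and the contests before time $s$ are frozen and the remaining contests are resampled. For an event $A\in\mathcal E$, the process $\PP_s(A)$ is a left-continuous martingale. We also use the Mecke formula \cite[Chapter~4]{LP}, conditionally on $G$. For a Poisson process $\Pi$ with intensity $\Lambda$ and a measurable $g\ge0$, it states that
\[
\EE\sum_{x\in\Pi}g(x,\Pi\setminus\{x\})=\EE\int g(x,\Pi)\,\Lambda(dx).
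\]

The expected degree $w_l$ is nonincreasing in $l$. Comparison with integrals gives, for $l\le y\le n$ and some $c_*>0$,
\begin{equation}\label{eq:deg}
\sum_{k\le y,\ k\ne l}p_{kl}\le CD_l(y/n)^{1-\eta},\qquad |w_l/D_l-1|\le C(l/n)^{c_*}.
\end{equation}
For the second bound, note that the truncation at $1$ affects only pairs of labels below $\kappa^{1/\eta}\le n^{1-c_0/\eta}$.

\subsection{Polarization of the Hubs}

Fix $\delta>0$ with $10\delta\le\min\{\gamma/2,(1-\eta)/2,c_*\}$. Let $\eps>0$ be a sufficiently small constant. For $l\le\eps n$, put
\[
t_0=\eps^{\gamma/2}/d,\qquad \theta=\theta_l=(l/n)^\delta,\qquad r_l=\lceil1/\theta\rceil.
\]
Then $D_l\ge D_lt_0\ge\theta^{-10}$. An opponent $k$ of $l$ is \emph{light} if $k>\sqrt{ln}$. We call $l$ \emph{good} if the following hold, and \emph{bad} otherwise.
\begin{enumerate}
\item[(G1)] $|N_l(t)-D_lt|\le\theta D_lt$ for all $t\ge t_0$.
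\item[(G2)] $\xi_lS_{l,r_l}\ge r_l/2$, and $|\zeta_{l,r}|\le\sqrt r$ for all $r>r_l$.
\item[(G3)] In each of the first $r_l$ contests of $l$, the opponent is light and has had no earlier contest.
\item[(G4)] For every $r>r_l$, at most $\theta r$ of the first $r$ opponents are not light, and the $r$th opponent, if light, has had at most $r/10$ earlier contests.
\item[(G5)] Whenever $l$ meets an agent $k>(1+\sqrt\theta)l$ at a time $t\ge t_0$, we have $N_k(t)\le(1-10\theta)D_lt$.
\end{enumerate}
None of these conditions refers to the outcome of a contest.

\begin{lemma}[Most hubs are good]\label{lem:good}
For $l\le\eps n$, $\PP(l\text{ is bad})\le C\theta_l$.
\end{lemma}

\begin{proof}
With probability at least $1-C\theta$, the graph has four properties:
\begin{itemize}
\item $|\deg l-D_l|\le\theta D_l/2$;
\item at most $\theta^3D_l$ neighbors of $l$ are not light;
\item every light neighbor has degree at most $\theta^3D_l$;
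\item every neighbor $k>(1+\sqrt\theta)l$ has degree at most $(1-20\theta)D_l$.
\end{itemize}
The first two follow from \eqref{eq:deg} by the Chernoff and Markov inequalities. For the last two, \eqref{eq:deg} and monotonicity give $w_k\le C\theta^{10}D_l$ and $w_k\le(1-30\theta)D_l$, respectively. Conditioning on the edge $\{k,l\}$ adds at most one to $\deg k$. The expected number of offending neighbors is therefore at most $CD_le^{-c\theta^3D_l}\le C\theta$. Fix a graph with these properties.

Doob's inequality for the reverse martingale $N_l(t)/t$ shows that (G1) fails with probability at most $C/(\theta^2D_lt_0)$. By \eqref{eq:S} and the exponential tails of $f$, (G2) fails with probability at most $Ce^{-c\sqrt{r_l}}$.

The successive opponents of $l$ are independent uniform neighbors, each non-light with probability at most $2\theta^3$. By the maximal inequality for averages of i.i.d.\ variables, the first part of (G4) fails with probability at most $2\theta^2$.

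Suppose that the $r$th opponent is a given light agent $k$, and let $W$ be its number of earlier contests. Then $W$ is the sum of a binomial variable with parameters $(r-1,1/\deg l)$ and an independent mixed Poisson variable. The mean of the latter is $\deg k-1$ times a gamma variable of shape $r$ and rate $\deg l$. Since $\deg k/\deg l\le2\theta^3$,
\[
\EE W\le2\theta^3r,\qquad \EE e^W\le e^{C\theta^3r}.
\]
Hence (G3) fails with probability at most $Cr_l^2\theta^3$, and the second part of (G4) with probability at most $\sum_{r>r_l}e^{-r/20}$.

Finally, by the Mecke formula and the Poisson tail bound, the expected number of contests violating (G5) is at most
\[
2D_l\int_{t_0}^\infty e^{-c\theta^2D_lt}\,dt\le C\theta^{-2}e^{-c\theta^{-8}}.
\]
Each of these bounds is at most $C\theta$.
\end{proof}

The next lemma allows one extra contest, so that it can be combined with the Mecke formula.

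\begin{lemma}[Payoffs of good hubs]\label{lem:pay}
Define goodness using $\Pi$. Run the game either with $\Pi$, or with $\Pi$ and one extra contest at a time at least $t_0$. Let $l$ be good, $\theta=\theta_l$ and $t\ge t_0$.
\begin{enumerate}
\item[(a)] $|\xi_lQ_l(t)-D_lt|\le4\theta D_lt$, and the same holds for $Q_l(t-)$. If the $r$th contest of $l$ occurs at time $t$, then $|\zeta_{l,r}|\le\theta D_lt$.
\item[(b)] Suppose that $l\in L$ meets $k$ in a contest of $\Pi$ at time $t$. If $k>(1+\sqrt\theta)l$, then $l$ loses. If $k<(1-\sqrt\theta)l$ and $k$ is good, then $l$ wins if and only if $k\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_r$ be the value of $\xi_lQ_l$ after $r$ contests. By (G1), the first $r_l$ contests precede $t_0$. By (G3) and \eqref{eq:rule}, $Q_l$ follows $S_l$ during them, so $v_{r_l}\ge r_l/2$. We claim that
\begin{equation}\label{eq:ind}
v_r\ge r-r_l/2-2\theta r-2\ge r/4,\qquad r\ge r_l.
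\end{equation}
Suppose that this holds before contest $r$. If that contest belongs to $\Pi$ and has a light opponent $k$, then
\[
|Q_k|+|\zeta_{l,r}|\le r/10+1+\sqrt r<(r-1)/4,
\]
so $v_r=v_{r-1}+1$. At most $\theta r+1$ of the first $r$ contests are of another kind. This proves \eqref{eq:ind} by induction. Part (a) follows from \eqref{eq:ind}, $v_r\le r$, (G1) and (G2).

In the first case of (b), part (a) and (G5) give $Q_l-Q_k\ge6\theta D_lt-1$, which exceeds the noise $|\zeta_{l,r}|$. In the second case the noise comes from row $k$, and $\theta_k\le\theta$. If $k\in L$, then
\[
Q_k-Q_l-|\zeta_{k,r}|\ge(1-5\theta)D_kt-(1+4\theta)D_lt>0,
\]
because $D_k\ge(1-\sqrt\theta)^{-\gamma}D_l$. Hence $k$ loses. If $k\notin L$, then $Q_k-Q_l+|\zeta_{k,r}|<0$, and $k$ wins.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hubs}]
For fixed $i$ we have $\theta_i\to0$, so the first claim follows from Lemmas~\ref{lem:good} and~\ref{lem:pay}(a). Applying it to all $i\le J_0$ gives $\PP(J=J_0)\to1$. Unconditionally, $J_0$ is geometric with parameter $1/2$.
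\end{proof}

It therefore suffices to prove the theorems with $J_0$ in place of $J$.

\subsection{The Climbing Walk}

For $l\in L\cap[n]$, let
\[
U(l)=\{k\in L:k<l,\ k\sim l\},\qquad b_l=|U(l)|.
\]
The \emph{climbing walk} launched at $(j,s)$, where $j\in L\cap[n]$, starts at $j$ at time $s$. From a position $l$, it jumps at the next active contest between $l$ and a member of $U(l)$, and it moves to that member. It ends at the first position with $b_l=0$. We say that the walk \emph{touches} its starting point, and that it touches $k<l$ from $l$ if an active contest occurs on $\{k,l\}$ while it is at $l$. Every position is touched.

The \emph{block} of $l$ consists of the edges $\{k,l\}$ with $k<l$, together with their contests. Blocks are independent, and the behavior of the walk at $l$ depends only on its arrival time and the block of $l$. Since positions decrease, they form a Markov chain even after averaging over $G$.

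Put $\lambda_l=\min\{l,\kappa l^\chi\}$. For $k<l$ we have $\lambda_l/l\le p_{kl}\le(l/k)^\gamma\lambda_l/l$. By \eqref{eq:L}, it follows that $c\lambda_l\le\EE b_l\le C\lambda_l$ for $l>J_0$. A sum $b$ of independent Bernoulli variables satisfies
\[
\EE\frac1{1+b}=\int_0^1\EE u^b\,du\le\min\Bigl\{1,\frac1{\EE b}\Bigr\}.
\]
Hence the probability that a walk at $l$ touches $k<l$ from there is
\begin{equation}\label{eq:q}
q(l,k)=p_{kl}\,\EE\frac1{1+|U(l)\setminus\{k\}|}\le C\min\{1,\lambda_l\}\,k^{-\gamma}l^{\gamma-1}.
\end{equation}
For $k\in L$, this is the transition probability.

A measure $\nu$ on $L\cap[n]$ of mass at most one is \emph{admissible} if $\nu(k)\le C/k$ for all $k$. Let $\mathbf P_\nu$ be the law of the walk with initial measure $\nu$, averaged over $G$. Put
\[
\pi_k(s)=\sum_j\nu(j)\one\{\text{the walk launched at $(j,s)$ touches }k\}.
\]

\begin{lemma}[First and second moments]\label{lem:mom}
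Let $\nu$ be admissible.
\begin{enumerate}
\item[(a)] The expected number of touches of $k$, counting at most one from each position, is at most $C/k$.
\item[(b)] $\EE\pi_k(s)^2\le C/k^2$.
\item[(c)] Let $\nu$ have mass one. Launch two walks in the same environment from independent $\nu$-distributed points, and stop them on entering $[1,K]$. They share a position larger than $K$ with probability at most $C/K$. The probability of sharing such a position bounds the total variation distance between the joint law of their position sequences and the product of its marginals. The last assertion also holds conditionally on $G$ and the starting points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k<k'<l$ in $L$,
\[
q(l,k)-q(l,k')=(p_{kl}-p_{k'l})\,\EE\frac1{1+|U(l)\setminus\{k,k'\}|}\ge0.
\]
By \eqref{eq:L}, a jump from any sufficiently large $l$ thus lands below $l/2$ with probability at least $1/3$. Consequently, from any starting point, the expected number of positions in each interval $[2^i,2^{i+1})$ is at most $C$. By \eqref{eq:q}, the expected number of touches of $k$ after the start is at most
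\[
C\sum_{i:\,2^{i+1}>k}k^{-\gamma}2^{i(\gamma-1)}\le C/k.
\]
The start contributes $\nu(k)$.

(b) Consider two walks with independent starting points that both touch $k$. For each, list its positions up to the first one from which it touches $k$. The list is empty if the walk starts at $k$. Disjoint lists involve disjoint blocks, so by (a) they contribute at most $(C/k)^2$.

Otherwise, let $l>k$ be the largest common entry. The two routes to $l$ involve disjoint blocks with labels above $l$. The continuation of the first walk involves only blocks with labels at most $l$. This case therefore contributes at most $\sum_{l>k}(C/l)^2(C/k)\le C/k^2$.

(c) The joint law and the product law agree on every pair of sequences with no common position above $K$, because such sequences involve disjoint blocks. The two laws therefore give the same mass to the remaining pairs, and that mass bounds their distance. Under the product law it is at most $\sum_{l>K}(C/l)^2$. The blocks remain independent given $G$, which gives the conditional assertion.
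\end{proof}

Let $l_0=(\kappa J_0^{-\gamma})^{1/\eta}$, so that every $l\in(J_0,l_0]$ is adjacent to $J_0$. For admissible $\nu$ and $l>J_0$, Lemma~\ref{lem:mom}(a) gives
\begin{align}
\mathbf P_\nu(\text{the walk ends at }l)&\le\frac Cl\,e^{-c\lambda_l}\one\{l>l_0\},\label{eq:end}\\
\mathbf E_\nu[\text{time spent at }l;\ b_l\ge1]&\le\frac Cl\min\{\lambda_l,\lambda_l^{-1}\}.\label{eq:time}
\end{align}
Summing \eqref{eq:time}, we obtain
\begin{equation}\label{eq:dur}
\mathbf E_\nu[\text{time of the last jump}]\le
\begin{cases}C,&\chi\ne0,\\ C(1+d^{-1}\log n),&\chi=0.\end{cases}
\end{equation}

We next compare the walk with the particle. A \emph{near tie} is an active contest between the current position $l$ and an agent $k$ with $|k-l|\le\sqrt{\theta_l}\,l$. For $j\in L\cap[1,\eps n]$, let $F(j,s)$ be the event that the walk launched at $(j,s)$ touches a bad agent or has a near tie. Lemma~\ref{lem:pay}(b) has the following consequence.
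\begin{quote}
$(\ast)$ If $s\ge t_0$ and $F(j,s)$ does not occur for $\Pi$, then a particle at $j$ at time $s$ follows this walk forever. This remains true if the game is run with one extra contest at time $s$.
\end{quote}
The launch time will be random, so we need a bound on $F(j,s)$ that is uniform in $s$.

\begin{lemma}[Uniform failure bound]\label{lem:fail}
If $\nu$ is admissible and supported in $[1,\eps n]$, then
\[
\EE\sup_{s\ge0}\sum_j\nu(j)\PP_s(F(j,s))\le C\eps^{\delta/4}.
\]
\end{lemma}

\begin{proof}
Suppose that the walk has reached $l$ without a near tie. No agent in $(l,(1+\sqrt{\theta_l})l]$ was an earlier position, since otherwise the jump to $l$ would have been a near tie. The blocks of these agents are thus independent of the route so far. Each of them has an active contest with $l$ before the walk leaves with probability at most $(\lambda_l/l)\EE(1+b_l)^{-1}\le C/l$. By \eqref{eq:q}, the same bound holds for agents in $[(1-\sqrt{\theta_l})l,l)$. Hence
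\[
\mathbf P_\nu(\text{near tie})\le\sum_{l\le\eps n}\frac Cl\sqrt{\theta_l}\le C\eps^{\delta/2}.
\]

Walks launched at time $s$ depend only on $G$ and on later contests. By stationarity and the Cauchy--Schwarz inequality, the sum in the lemma is at most
\[
\mathbf P_\nu(\text{near tie}\mid G)+\sum_{k\le\eps n}\EE[\pi_k(0)^2\mid G]^{1/2}\,\PP_s(k\text{ is bad})^{1/2}.
\]
Doob's $L^2$ inequality and Lemma~\ref{lem:good} give $\EE\sup_s\PP_s(k\text{ is bad})\le C\theta_k^{1/2}$. By Cauchy--Schwarz and Lemma~\ref{lem:mom}(b), the expected supremum of the last sum is at most $\sum_{k\le\eps n}C\theta_k^{1/4}/k\le C\eps^{\delta/4}$.
\end{proof}

\subsection{Entrance into the Hubs}

In this subsection $d\to\infty$. Let $\Gamma_T$ be the graph of edges that have a contest before time $T/d$.

\begin{lemma}[Small sets are avoided]\label{lem:avoid}
Let $\mathcal B\subseteq[n]$ be determined by the environment, with $|\mathcal B|/n\to0$ in probability. For fixed $r$ and $T$, the probability that $X_0$ lies within distance $r$ of $\mathcal B$ in $\Gamma_T$ tends to zero.
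\end{lemma}

\begin{proof}
We have $\EE N_k(T/d)^2\le C_T(n/k)^{2\gamma}$. Thus $\EE\sum_kN_k(T/d)^p\le C_Tn$ for a fixed $p$ with $1<p<\min\{2,1/\gamma\}$. By H\"older's inequality, $n^{-1}\sum_{k\in\mathcal B}N_k(T/d)\to0$ in probability. The neighborhood of $\mathcal B$ in $\Gamma_T$ therefore satisfies the same hypothesis as $\mathcal B$. Iterate $r$ times and use that $X_0$ is uniform and independent.
\end{proof}

Fix $h\in(0,\eps]$ and let $H=[n]\cap[1,hn]$. Let $\nu_h$ be the probability measure on $H$ proportional to $j^{-\gamma}$. Since $\nu_h(j)\le1/j$, its restriction to $L$ is admissible, uniformly in $h$. We write $\mathbf P_h$ for the corresponding law of the walk. Let $\sigma_h$ be the time of the first active contest between the carrier and an agent of $H$, and let $Y_h$ be that agent. We work on the event $\mathcal O=\{X_0>\eps n\}$, on which the carrier stays outside $H$ before $\sigma_h$.

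\begin{lemma}[The first hub is typical]\label{lem:enter}
\leavevmode
\begin{enumerate}
\item[(a)] On $\mathcal O$, both $d\sigma_h$ and the number of jumps of $X$ before $\sigma_h$ are bounded in probability.
\item[(b)] Let $\phi_j(s)$, $j\in H$, and $W_s$ be predictable processes with values in $[0,1]$, where only $W$ may depend on $X_0$. With $\bar\phi(s)=\sum_j\nu_h(j)\phi_j(s)$,
\[
\EE\bigl[W_{\sigma_h}\bigl(\phi_{Y_h}(\sigma_h)-\bar\phi(\sigma_h)\bigr);\ \mathcal O,\ \sigma_h<\infty\bigr]\longrightarrow0.
\]
\item[(c)] There is a constant $C_1$, independent of $\eps$ and $h$, such that
\[
\PP\bigl(\mathcal O,\ t_0\le\sigma_h<\infty,\ N_{X_{\sigma_h-}}(\sigma_h)>C_1dh^{-\gamma}\sigma_h\bigr)\le C\eps+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For large $n$, $j\in H$ and $k\notin H$, we have
\begin{equation}\label{eq:rank}
p_{jk}=\Lambda_k\nu_h(j),\qquad\text{where }\Lambda_k\ge c_hd.
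\end{equation}
Let $\deg_Hk$ count the neighbors of $k$ in $H$. Call $k\notin H$ \emph{regular} if $\deg k\le2w_k$ and $\deg_Hk\ge\Lambda_k/2$, and \emph{irregular} otherwise. Since $d\to\infty$, the expected number of irregular agents is $o(n)$.

While the carrier is regular, $\sigma_h$ occurs at rate at least $c_hd$, and each active contest of the carrier is with an agent of $H$ with conditional probability at least $c_h$. Stop at $\sigma_h$ or on reaching an irregular carrier, whichever comes first. Except with probability $e^{-c_hT}+(1-c_h)^r$, we stop by time $T/d$ and within $r$ jumps. Apply Lemma~\ref{lem:avoid}, and then let $r,T\to\infty$. This proves (a). It also shows that, with probability $1-o(1)$, no carrier before $\sigma_h$ is irregular.

(b) For $k\notin H$, put
\[
\Delta_k(s)=\sum_{j\in H,\ j\sim k}\bigl(\phi_j(s)-\bar\phi(s)\bigr)=\sum_{j\in H}(\one_{j\sim k}-p_{jk})\bigl(\phi_j(s)-\bar\phi(s)\bigr),
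\]
where the second equality uses \eqref{eq:rank}. By the compensation formula, the expectation in (b) has absolute value at most
\[
\alpha\,\EE\Bigl[\int_0^{\sigma_h}|\Delta_{X_s}(s)|\,ds;\ \mathcal O\Bigr].
\]
Bernstein's inequality and a union bound over $2^n$ sign vectors show that, with probability $1-o(1)$,
\[
\max_{\psi\in\{-1,1\}^n}\sum_{j\in H,\ k\notin H}(\one_{j\sim k}-p_{jk})\psi_j\psi_k\le Cn\sqrt d,
\]
since each sum has variance at most $Cnd$. By bilinearity, $\sum_k|\Delta_k(s)|\le Cn\sqrt d$ for all $s$ on this event. Hence at most $CTnd^{-1/4}$ agents satisfy $\int_0^{T/d}|\Delta_k(s)|\,ds>d^{-1/4}$.

By (a) and Lemma~\ref{lem:avoid}, it follows that $\int_0^{\sigma_h}|\Delta_{X_s}(s)|\,ds\to0$ in probability on $\mathcal O$. This integral is at most $\int_0^{\sigma_h}\deg_HX_s\,ds$, which is stochastically dominated by an exponential variable of rate $\alpha$. So the convergence also holds in mean.

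(c) Regular agents have degree at most $\hat D=C'dh^{-\gamma}$ for a constant $C'\ge1$. Fix $t$ and let $r=\lceil e^2\hat Dt\rceil$. Suppose that by time $t$ the particle has reached, through regular agents, a regular agent $k$ with $N_k(t)>r$. Erasing loops gives a self-avoiding path of regular agents from $X_0$ to $k$, with contests at increasing times, together with $r$ further contests of $k$ before time $t$. Given $G$ and $X_0$, the expected number of such configurations is at most
\[
\sum_{i\ge0}\frac{(\hat Dt)^i}{i!}\cdot\frac{(\hat Dt)^r}{r!}\le e^{\hat Dt-r}\le e^{-6\hat Dt}.
\]
Sum over $t=2^it_0$ with $i\ge1$. Since $\hat Dt_0\ge\eps^{-\gamma/2}$, the total is at most $C\eps$. Outside these events, and when all carriers are regular, choose such a $t$ with $\sigma_h\in[t/2,t]$. Then $N_{X_{\sigma_h-}}(\sigma_h)\le\lceil e^2\hat Dt\rceil\le16\hat D\sigma_h$.
\end{proof}

\begin{proposition}[Reduction to the climbing walk]\label{prop:red}
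For every $\rho>0$ there are constants $\eps$ and $R$, a stopping time $\sigma$, and, on $\{\sigma<\infty\}$, an opponent $Y\in L$ of the carrier at time $\sigma$, with the following properties. Let $Z$ be the climbing walk launched at $(Y,\sigma)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\rho-o(1)$, $\sigma<\infty$ and $X_t=Z_t$ for all $t\ge\sigma$.
\item[(b)] On $\{\sigma<\infty\}$, both $d\sigma$ and the number of jumps of $X$ before $\sigma$ are bounded in probability, and $X_t>\eps^Rn$ for $t<\sigma$.
\item[(c)] For any measurable sets $\mathcal A_n$ of trajectories,
\[
\PP(\sigma<\infty,\ Z_{\sigma+\cdot}\in\mathcal A_n)\le\sum_{r=1}^R\mathbf P_{\eps^r}(\mathcal A_n)+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $c_1\in(0,1)$ with $c_1^{-\gamma}>2C_1$. Stage $r$, for $1\le r\le R$, uses $h=\eps^r$. It \emph{succeeds} if $\sigma_h<\infty$ and $Y_h\in L\cap[1,c_1hn]$. On $\mathcal O$, let $(Y,\sigma)$ be the pair $(Y_h,\sigma_h)$ of the first successful stage. Set $\sigma=\infty$ if there is none or if $\mathcal O$ fails.

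Part (b) follows from Lemma~\ref{lem:enter}(a). Part (c) follows from the strong Markov property of $\Pi$ and Lemma~\ref{lem:enter}(b), with $\phi_j=\one_{j\in L}\mathbf P_{\delta_j}(\mathcal A_n\mid G)$.

For (a), note that
\[
\nu_h(L\cap[1,c_1hn])\to c_2:=c_1^{1-\gamma}/2,\qquad \nu_h([1,\eps hn])\to\eps^{1-\gamma}.
\]
The times of the stages are nondecreasing. By Lemma~\ref{lem:enter}, the probability that $\mathcal O$ holds and two given consecutive times coincide is at most $\eps^{1-\gamma}+o(1)$. Apply Lemma~\ref{lem:enter}(b) again, with $W_s$ the indicator that all earlier stages have failed strictly before time $s$. By induction, the probability that $\mathcal O$ holds and no stage succeeds is at most
\[
(1-c_2)^R+R\eps^{1-\gamma}+o(1).
\]
Also $\PP(\mathcal O^c)\le\eps$, and $X_0$ has a contest before $t_0$ with probability at most $C\eps^{\gamma/2}$.

Now fix a stage, and let $\Pi^-$ be $\Pi$ without the contest at time $\sigma_h$. Put $\phi_j(s)=\one_{j\in L}\PP_s(F(j,s))$. The Mecke formula and the compensation formula give
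\begin{align*}
&\PP\bigl(\mathcal O,\ \sigma_h<\infty,\ Y_h\in L,\ F(Y_h,\sigma_h)\text{ occurs for }\Pi^-\bigr)\\
&\qquad=\alpha\,\EE\Bigl[\int_0^{\sigma_h}\sum_{j\in H,\ j\sim X_s}\phi_j(s)\,ds;\ \mathcal O\Bigr]
=\EE[\phi_{Y_h}(\sigma_h);\ \mathcal O,\ \sigma_h<\infty].
\end{align*}
By Lemmas~\ref{lem:enter}(b) and~\ref{lem:fail}, this is at most $C\eps^{\delta/4}+o(1)$.

Exclude all the events above, and the event of Lemma~\ref{lem:enter}(c), at every stage. At the first successful stage, $\sigma\ge t_0$ and $Y$ is good for $\Pi^-$. By Lemma~\ref{lem:pay}(a), $Q_Y(\sigma-)$ minus the absolute value of the noise in the contest at time $\sigma$ is at least
\[
\tfrac12D_Y\sigma>C_1dh^{-\gamma}\sigma\ge Q_{X_{\sigma-}}(\sigma-).
\]
So $Y$ loses, the particle moves to $Y$, and by $(\ast)$ it follows $Z$ forever. The excluded events have total probability at most $(1-c_2)^R+CR\eps^c+o(1)$. Choose $R$ large and then $\eps$ small.
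\end{proof}

Proposition~\ref{prop:red} describes a single particle. To control the sizes of individual piles, we also need to know that the garbage is still spread out when it begins to climb. Define
\[
y_v=\PP(X_t=v\text{ for all large }t\mid\mathcal E).
\]

\begin{lemma}[Restart from a bounded density]\label{lem:restart}
Suppose that $\chi\ge0$. For every $\rho>0$ there are constants $T,B$ and a measure $\mu$ on $L\cap[n]$ of mass $|\mu|\le1$, determined by $G$, $\zeta$ and the contests up to time $T/d$, with $\mu(j)\le B/n$ and the following property. Let $V_j$ be the endpoint of the walk launched at $(j,T/d)$, and put $\hat y_v=\sum_j\mu(j)\one\{V_j=v\}$. Then
\[
\EE\Bigl[1-|\mu|+\sum_v|y_v-\hat y_v|\Bigr]\le\rho+o(1),
\qquad
\EE\sum_{v>K}\hat y_v^2\le\frac{CB^2}K\quad(K\ge1).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:red} with $\rho/9$, and choose $T$ so that $\PP(T/d\le\sigma<\infty)\le\rho/9+o(1)$. Put
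\[
\mu_0(j)=\PP(\sigma<T/d,\ Z_{T/d}=j\mid\mathcal E),\qquad \mu(j)=\mu_0(j)\one\{\mu_0(j)\le B/n\}.
\]
Since $\chi\ge0$, we have $\EE b_l\le Cd$. Under $\mathbf P_h$, each holding time therefore exceeds $1/d$ with conditional probability $\EE e^{-\alpha b_l/d}\ge e^{-C}$. So the number of jumps within time $T/d$ is bounded in probability. By Proposition~\ref{prop:red}(b) and (c), the same is true of the distance from $X_0$ to $Z_{T/d}$ in $\Gamma_T$, on $\{\sigma<T/d\}$.

For any $B_n\to\infty$, the set $\{j:\mu_0(j)>B_n/n\}$ has at most $n/B_n$ elements. By Lemma~\ref{lem:avoid}, its expected $\mu_0$-mass tends to zero. Hence some constant $B$ gives $\EE(|\mu_0|-|\mu|)\le\rho/9+o(1)$.

Outside an event of probability $\rho/3+o(1)$, the particle is thus counted by $\mu$ and follows $Z$ forever. This gives the first bound. The second follows from Lemma~\ref{lem:mom}(b), applied to the measure with mass $1/n$ at each point of $L\cap[n]$.
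\end{proof}

\subsection{Garbage Concentration}

By \eqref{eq:tag},
\begin{equation}\label{eq:settle}
\sup_{t\ge t_n}\sum_v\bigl|z_v(t)-\EE[y_v\mid\mathcal E_0]\bigr|\le2\,\PP(X\text{ moves after time }t_n\mid\mathcal E_0).
\end{equation}
Suppose that $d\to\infty$. By \eqref{eq:dur} and Proposition~\ref{prop:red}, the right side tends to zero in probability if $\chi\ne0$ and $t_n\to\infty$, or if $\chi=0$ and $t_n/(1+T_n)\to\infty$. By Jensen's inequality, if a nonnegative convex function of $y$ tends to zero in mean, so does the same function of $\EE[y\mid\mathcal E_0]$. It therefore suffices to estimate $y$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:off}]
(a) Since $\kappa\to\infty$, we have $l_0\to\infty$, and
\begin{equation}\label{eq:sum}
\sum_{l_0<l\le n}\frac1{l\lambda_l}\le\frac C{l_0}+\sum_{l\le n}\frac1{\kappa l^{1+\chi}}\le\frac C{l_0}+\frac C{\min\{\kappa,d\}}\longrightarrow0.
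\end{equation}
By \eqref{eq:end}, the $\mathbf P_h$-measure of walks that do not end at $J_0$ tends to zero. Proposition~\ref{prop:red} gives $\EE(1-y_{J_0})\to0$, and the first claim follows.

By \eqref{eq:time} and \eqref{eq:sum}, the time spent above $l_0$ tends to zero in probability. By \eqref{eq:q}, the measure of walks that start at $J_0$, or jump there from above $l_0$, is at most $\nu_h(J_0)+Cl_0^{\gamma-1}\to0$. Thus, on $\{\sigma<\infty\}$ and outside an event of probability $o(1)$, $Z$ enters $(J_0,l_0]$ at a time $o(1)$. From every position in that interval it jumps to $J_0$ at rate exactly $\alpha$. Since $\rho$ in Proposition~\ref{prop:red} is arbitrary,
\[
\EE z_{J_0}(t)=\PP(X_t=J_0)\to1-e^{-\alpha t}.
\]

(b) Here $m=\kappa^{-1/\chi}\ge c$, $m=o(n)$ and $\lambda_l\asymp(l/m)^\chi$. If $k_n/m\to\infty$, then by \eqref{eq:end} the measure of walks ending above $k_n$ is at most $C(m/k_n)^\chi\to0$. Proposition~\ref{prop:red} gives $\EE(1-\sum_{v\le k_n}y_v)\to0$.

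If $k_n/m\to0$, put $K=\sqrt{k_nm}$. By \eqref{eq:q} and $\chi<1-\gamma$, the measure of walks that enter $[1,K]$ is at most
\[
\nu_h([1,K])+\sum_{l>K}\frac Cl\Bigl(\frac lm\Bigr)^\chi\Bigl(\frac Kl\Bigr)^{1-\gamma}\le o(1)+C(K/m)^\chi\longrightarrow0.
\]
Hence $\EE\sum_{v\le K}y_v\to0$. By Lemma~\ref{lem:restart} and the Cauchy--Schwarz inequality,
\[
\EE\max_{|S|\le k_n}\sum_{v\in S}y_v\le\rho+o(1)+CB\sqrt{k_n/K}=\rho+o(1).
\]
Since $\rho$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:crit}]
Now $\kappa=d$, $\lambda_l=\min\{l,d\}$ and $l_0\to\infty$. By passing to subsequences, we may assume that either $d>\log n$ for all $n$ or $d\le\log n$ for all $n$. In the first case $\Theta_n\to1$, and \eqref{eq:end} bounds the measure of walks not ending at $J_0$ by $o(1)+Ce^{-cd}\log n\to0$. The claim then follows as in Theorem~\ref{thm:off}(a). Assume therefore that $d\le\log n$, and put $K=(\log n)^A$ with $A$ a large constant.

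\emph{Step 1: survival and duration.} By \eqref{eq:L} and partial summation,
\[
\sum_{k\in L,\ k<l}k^{-\gamma}=\frac{l^\eta}{2\eta}\bigl(1+O(l^{-c})\bigr).
\]
Uniformly in $l>K$, this gives $\max_{k<l}p_{kl}=o(1/d)$ and $\EE b_l=d/(2\eta)+o(1)$. Consequently,
\begin{equation}\label{eq:kill}
\PP(b_l=0)=(1+o(1))\,e^{-d/(2\eta)}.
\end{equation}
The expectation in \eqref{eq:q} lies between $\EE(1+b_l)^{-1}$ and $(1-p_{kl})^{-1}\EE(1+b_l)^{-1}$. So, given that the walk leaves $l$, its next position $k$ has a law proportional to $(1+o(1))k^{-\gamma}$ on $L\cap[1,l)$. In particular, for $0<x\le1$, the probability that $k\le xl$ is $x^\eta+o(1)$ and is at most $Cx^\eta$. Thus $\log(l/k)$ has mean $1/\eta+o(1)$ and bounded second moment. By the Chernoff bound for $b_l$, the holding time has conditional mean $(1+o(1))2\eta/(\alpha d)$ and second moment $O(d^{-2})$.

Let $\nu$ be an admissible probability measure under which $\log j/\log n\to1$ in probability. Consider first the walk with every $U(l)$, $l>K$, conditioned to be nonempty. By Doob's $L^2$ inequality for the centered sums of logarithmic steps and of holding times, this walk reaches $[1,K]$ after $(1+o(1))\eta\log n$ steps and at time $(1+o(1))T_n$, in probability. The actual walk is obtained by stopping it at each position with probability \eqref{eq:kill}. Since $\sup_{x\ge0}|e^{-ux}-e^{-x}|\to0$ as $u\to1$,
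\begin{equation}\label{eq:surv}
\mathbf P_\nu(\text{the walk reaches }[1,K])=\Theta_n+o(1).
\end{equation}
Furthermore,
\begin{equation}\label{eq:low}
\mathbf P_\nu(\text{the walk ends in }[1,K]\setminus\{J_0\})\longrightarrow0.
\end{equation}
Indeed, if $d\ge\eta\log\log n$, then \eqref{eq:end} bounds this probability by $o(1)+Ce^{-cd}\log K\to0$. Otherwise $\Theta_n\le e^{-\eta\sqrt{\log n}}$, and \eqref{eq:surv} applies.

If $d=o(\log n)$, then by \eqref{eq:time} the expected time spent in $[1,K]$ before the last jump is at most $C(1+d^{-1}\log K)=o(T_n)$. So the walk makes its last jump by time $(1+o(1))T_n$ and does not reach $J_0$ before time $(1-o(1))T_n$, with probability tending to one. Proposition~\ref{prop:red} transfers both statements to $X$. The first shows that \eqref{eq:settle} tends to zero for $t_n=(1+\rho)T_n$. The second, with \eqref{eq:tag}, gives the last assertion of the theorem.

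\emph{Step 2: averaging over the graph.} Take $T,B,\mu$ from Lemma~\ref{lem:restart}. Put $I_j=\one\{V_j\le K\}$ and $g(j)=\EE[I_j\mid G]$. Let $j\in L$ with $n/\log n\le j\le n$, and put $\nu(k)=p_{kj}/\EE b_j$ for $k\in L\cap[1,j)$. Step~1 applies to this $\nu$.

If $U(j)$ is nonempty, then $g(j)$ is the average of $g$ over $U(j)$. The values $g(k)$, $k<j$, are independent of the block of $j$, and $\EE b_j\to\infty$. Chebyshev's inequality therefore gives $g(j)-\sum_k\nu(k)g(k)\to0$ in probability. The sum has mean $\Theta_n+o(1)$ by \eqref{eq:surv}. Its variance is at most that of $\sum_k\nu(k)I_k$, which is at most $C/K$ by Lemma~\ref{lem:mom}(c). These estimates are uniform in $j$, so
\[
\EE\sum_j\mu(j)|g(j)-\Theta_n|\le\frac Bn\sum_{j\in L\cap[n]}\EE|g(j)-\Theta_n|\longrightarrow0.
\]

\emph{Step 3: averaging over the clocks.} Given $G$, the family $(I_j)$ is independent of $\mu$. Lemma~\ref{lem:mom}(c), for the uniform law on $L\cap[n]$, yields
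\[
\EE\Bigl(\sum_j\mu(j)(I_j-g(j))\Bigr)^2\le\frac{B^2}{n^2}\sum_{j,j'}\EE\bigl|\operatorname{Cov}(I_j,I_{j'}\mid G)\bigr|\le\frac{CB^2}K.
\]
Together with Step~2, this shows that $\sum_{v\le K}\hat y_v-|\mu|\Theta_n\to0$ in mean. By \eqref{eq:low} and $\mu\le B/n$, the terms with $v\ne J_0$ contribute $o(1)$ to this sum. By Lemma~\ref{lem:restart}, $\max_{v>K}\hat y_v\to0$ in mean. Since $\rho$ in that lemma is arbitrary,
\[
\EE\Bigl[|y_{J_0}-\Theta_n|+\max_{v\ne J_0}y_v\Bigr]\longrightarrow0.
\]
Now apply Jensen's inequality and \eqref{eq:settle}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sparse}]
Lemmas~\ref{lem:good}--\ref{lem:fail} do not require $d\to\infty$. Here $\chi<0$, so $\kappa\to\infty$ and
\[
\sum_{l_0<l\le\eps n}\frac1{l\lambda_l}\le C\eps^{|\chi|}+o(1).
\]
Let $F'(j,s)$ be the event that $F(j,s)$ occurs or that the walk launched at $(j,s)$ is not at $J_0$ at time $t_n$. By Lemma~\ref{lem:fail}, \eqref{eq:end} and \eqref{eq:dur}, uniformly in $s\in[1/d,2/d]$,
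\[
\sum_{j\in L}\nu_\eps(j)\PP(F'(j,s))\le C\eps^c+o(1).
\]

Call $k>n/2$ a \emph{feeder} if its first contest is active, occurs at a time $s\in[1/d,2/d]$, and has an opponent $j\in L\cap[1,\eps n]$. By Jensen's inequality, this has probability at least
\[
\alpha\sum_{j\in L\cap[1,\eps n]}p_{jk}\int_{1/d}^{2/d}e^{-s(1+w_k)}\,ds\ge c\eps^{1-\gamma}.
\]
For distinct $k,k'>n/2$, these events have covariance $O(1/n)$, since the only edge relevant to both is $\{k,k'\}$. So with probability $1-o(1)$ there are at least $c\eps^{1-\gamma}n$ feeders.

Call a feeder \emph{spoiled} if $F'(j,s)$ occurs once its first contest is removed from $\Pi$. By the Mecke formula, the expected number of spoiled feeders is at most
\[
\int_{1/d}^{2/d}\sum_{j\in L\cap[1,\eps n]}\EE\bigl[\deg(j)\one_{F'(j,s)}\bigr]\,ds\le C\eps^{1-\gamma}n\,(\eps^c+o(1))^{1/2}.
\]
Here we used the Cauchy--Schwarz inequality twice, together with
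\[
(\EE\deg(j)^2)^{1/2}\le CD_j\le C\eps^{1-\gamma}n\,\nu_\eps(j).
\]

An unspoiled feeder has $Q_k=0$ before its first contest, so it wins that contest by Lemma~\ref{lem:pay}(a). By $(\ast)$, a particle started there is at $J_0$ for all $t\ge t_n$. Markov's inequality now shows that
\[
\PP(X_t=J_0\text{ for all }t\ge t_n\mid\mathcal E)\ge c\eps^{1-\gamma}
\]
with probability at least $1-C\eps^c-o(1)$. Conditioning on $\mathcal E_0$ instead at most halves the lower bound and doubles the exceptional probability. Use \eqref{eq:tag} and take $\eps$ small. This shows that $1/\inf_{t\ge t_n}z_{J_0}(t)$ is bounded in probability for almost every $\xi$, and hence unconditionally.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sparse}]
If the statement were false, it would fail along a sequence of pairs $(n,d)$ with $d\to\infty$ and $d=o(\log\log n)$. If $\chi<0$, this contradicts Theorem~\ref{thm:off}(a). If $\chi>0$, then $\kappa\to0$, which contradicts Theorem~\ref{thm:off}(b). If $\chi=0$, then $\Theta_n\to0$, which contradicts Theorem~\ref{thm:crit}.
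\end{proof}

\section{Discussion and Future Research}\label{sec:disc}

On these graphs, concentration is governed by the number of larger losing hubs adjacent to a given hub. As long as the edge probabilities are small, its mean at label $l$ is of order $d(l/n)^{1-\gamma-\eta}$. When $\gamma+\eta>1$, this number grows as the garbage climbs, so little garbage is trapped. When $\gamma+\eta<1$, it shrinks, and the garbage stops where it is of order one. On the critical line it is constant, and a small chance of being trapped accumulates over order $\log n$ steps. The parameters $\alpha$, $a$ and $\beta$ do not enter the thresholds, although $\alpha$ sets the speed.

Three questions remain open here. First, for fixed $d$ and $\gamma+\eta\le1$, we expect the largest share to tend to zero. A proof would have to control the garbage that is never captured by a good hub. Second, when $\gamma+\eta<1$ and $\kappa$ has a finite positive limit, Theorem~\ref{thm:off}(b) shows that a bounded number of agents hold nearly all the garbage, but it does not give the joint law of their shares. Third, our method needs widely separated degrees. It does not apply to Erd\H{o}s--R\'enyi graphs, where the hierarchy among agents of similar degree has to be understood.

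\section{Statements and Declarations}

\subsection{Data Availability}
The paper relies on no data or simulations.

\end{document}
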